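# Stability of Graph Scattering Transforms under Soft Node Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for graph scattering transforms compare two graphs after aligning their nodes with a permutation. The best permutation is hard to find, and none exists when the graphs differ in size. The usual remedy in graph matching is to allow doubly stochastic matrices, which turns the relative perturbation distance into a semidefinite program. Such matrices do not commute with the nonlinearity, and we ask how much stability survives.

We answer this question for every sufficiently regular mother wavelet. With three or more layers, the scattering coefficients are Hölder continuous in the relaxed distance, uniformly over graphs and scales. The supremum of the valid exponents is $(1+\sin\omega)/2$, where $\omega\le\pi/2$ is the supremal half-angle of a complex sector on which the wavelet is bounded and analytic. Hann and cubic spline wavelets have exponent exactly $1/2$. A linear bound holds if and only if the wavelet is a signed mixture of heat kernels.

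## 1 Introduction

Scattering transforms replace the learned filters of a convolutional network with fixed wavelets. This makes it possible to prove that the representation changes little when the domain is deformed [2]. Several versions exist for network data [1, 3, 4, 5]. Gama, Bruna and Ribeiro [1] measure a deformation of the graph in relative terms. For shift operators $S$ and $\hat S$, they write

$$P^{\mathsf T}\hat SP-S=E^{\mathsf H}S+SE, \tag{1}$$

where $P$ is the permutation that best aligns the graphs. Under a structural condition on $E$, they bound the first-order change in the graph scattering transform (GST) linearly in the size of $E$.

The permutation limits the reach of such a bound. It requires equal numbers of nodes, and minimizing matrix norms over permutations is NP-hard in general [7]. Graph matching methods avoid both difficulties by letting a node be matched fractionally to several others [8, 9]. The stability proof, however, uses the identity $|Py|=P|y|$. For a doubly stochastic matrix $X$ one only has $|Xy|\le X|y|$, and each later layer acts on the gap between the two sides.

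The main contribution of this paper is the exact cost of this relaxation. The GST remains stable, with constants independent of the graphs, but the optimal Hölder exponent is

$$\frac{1+\sin\omega(h)}{2},$$

where $\omega(h)$ is the angle of analyticity of the mother wavelet $h$. In [1], analyticity serves to expand the filters in power series. Under soft matchings it determines the rate.

Section 2 reviews related work, and Section 3 defines the transform. Section 4 introduces the relaxed distance, computes the exponent (Theorem 1), and identifies the wavelets that keep a linear bound (Theorem 2). Section 5 treats standard wavelets, and Section 6 concludes. Proofs are in the supplementary materials.

## 2 Related Work

The stability results of [1, 3, 4, 5], and their extension to graph neural networks [6], compare graphs whose nodes are in bijection. Levie et al. [10] and Koke and Kutyniok [11] allow different node sets. They assume identification maps that are approximately inverse to each other on suitable signals and that commute, at least approximately, with the nonlinearity. We do not assume such commutation, and we require approximate inversion only on the input signal.

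Exact doubly stochastic matchings are fractional isomorphisms. They characterize color refinement [12], which bounds the power of message passing networks [13]. Böker et al. [14] show that an absolute relaxed distance between graphons induces the same topology as these networks. Chuang and Jegelka [15] prove Lipschitz bounds in a transport distance between computation trees. The depth of those trees is set by the number of message passing rounds, which for wavelets grows with the scale. To our knowledge, no earlier work gives a bound in a relaxed relative distance that is uniform over scales, or determines its exponent.

Several tools are borrowed. The link between sectors and $L^q$ bounds for Markov generators is due to Liskevich and Perelmuter [16], and the optimal general multiplier theorem is due to Carbonaro and Dragičević [17]. The principle that exponential volume growth forces multipliers to be analytic goes back to Clerc and Stein [18]. Lemma 1 is a graph analogue of the theorem of Bourdaud and Meyer on absolute values in Sobolev spaces [19]. The last step of Theorem 2 follows Feller's proof of Bernstein's theorem [22].

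## 3 Graph scattering transforms

### 3.1 Network data

A graph consists of a finite node set, node weights $\mu_u>0$ that sum to one, and symmetric edge weights $w_{uv}\ge0$. Its shift operator is the Laplacian

$$[Sx]_u=\mu_u^{-1}\sum_v w_{uv}(x_u-x_v).$$

Inner products, adjoints and the norms $\|x\|_q=(\sum_u\mu_u|x_u|^q)^{1/q}$ are taken with respect to $\mu$. Unmarked norms are $L^2$ norms or the corresponding operator norms. A matrix is a Laplacian exactly when it is self-adjoint, annihilates $\mathbf 1$, and has nonpositive off-diagonal entries.

The average of a signal is $Ux=\sum_u\mu_ux_u$, and we put $\Pi x=(Ux)\mathbf 1$. Uniform node weights give the combinatorial Laplacians and the average $N^{-1}\mathbf 1^{\mathsf T}$ of [1]. Degree weights give the random walk Laplacians.

### 3.2 Graph wavelets and graph scattering transforms

A *mother wavelet* is a nonzero function $h:[0,\infty)\to\mathbb R$ of the form

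$$h(\lambda)=\psi\Big(\frac1{1+\lambda}\Big),$$

where $\psi$ has a Lipschitz derivative on $[0,1]$ and $\psi(0)=\psi(1)=0$. Write $\psi(r)=\sum_{n\ge1}\psi_n\sin(n\pi r)$. Two integrations by parts give $\sum n^4\psi_n^2<\infty$, so

$$C=\pi\sum_n n|\psi_n|<\infty .$$

Since $|\psi'|\le C$, the wavelet satisfies the integral Lipschitz condition $|\lambda h'(\lambda)|\le C$ of [1]. It also satisfies

$$|h(\lambda)|\le C\min(\lambda,1/\lambda),\qquad B:=\sup|h|\le C/2. \tag{2}$$

The scales are $h_j(\lambda)=h(2^j\lambda)$ for $j\in\mathbb Z$. Any other dilation ratio would serve equally well. For a path $p=(j_1,\dots,j_\ell)$, define

$$x_p=\big|h_{j_\ell}(S)\cdots|h_{j_1}(S)x|\cdots\big|,\qquad \phi_p(S,x)=Ux_p .$$

The GST $\Phi(S,x)$ with $L$ layers and $J$ scales collects the coefficients of the paths of length $\ell<L$ that use those scales.

Let $\Sigma_\omega=\{z\ne0:|\arg z|<\omega\}$. The *angle of analyticity* $\omega(h)$ is the supremum of the $\omega\in(0,\pi/2]$ for which $h$ extends to a bounded holomorphic function on $\Sigma_\omega$. It is zero if there is no such $\omega$.

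## 4 Stability to perturbations

### 4.1 Perturbation model

Consider network data $(S,x)$ and $(\hat S,\hat x)$ on graphs of any sizes. A *soft matching* is an entrywise nonnegative matrix $X$, mapping signals on the first graph to signals on the second, with $X\mathbf 1=\mathbf 1$ and $X^*\mathbf 1=\mathbf 1$. For equal sizes and uniform node weights, these are the doubly stochastic matrices. We relax (1) to

$$\hat SX-XS=\hat SE+FS. \tag{3}$$

The *relaxed distance* is

$$d=\min\Big\{\|E\|+\|F\|+\|Xx-\hat x\|+\|X^*\hat x-x\|\Big\}, \tag{4}$$

where the minimum is over soft matchings $X$ and matrices $E,F$ satisfying (3).

**Proposition 1 (Relaxed distance).** *The distance $d$ is the value of a semidefinite program of polynomial size, and $\log(1+d)$ is a pseudometric. Suppose that the node weights are uniform, $\hat x=Px$, and*

$$P^{\mathsf T}\hat SP=(I+E_0)^{\mathsf T}S(I+E_0)$$

*for a permutation $P$ and $\|E_0\|<1$. Then $d\le2\|E_0\|/(1-\|E_0\|)$.*

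Model (1) is the first-order form of the last relation. The relaxed distance can be much smaller than any distance based on permutations. For instance, it vanishes between a graph and any of its covers carrying the lifted signal, although their spectra may differ.

### 4.2 Stability of graph wavelets

The relaxation costs nothing for linear filters.

**Proposition 2 (Graph wavelet stability).** *If (3) holds, then for every $j\in\mathbb Z$,*

$$\|h_j(\hat S)X-Xh_j(S)\|\le C(\|E\|+\|F\|).$$

The nonlinearity introduces a new kind of error. At distance $\varepsilon$, the gap $X|y|-|Xy|$ can have order one on a fraction $\varepsilon$ of the nodes. Its $L^q$ norm is then about $\varepsilon^{1/q}$, so the rate depends on the smallest $q$ for which the next wavelet is bounded on $L^q$. Define

$$B_q=\sup_S\|h(S)\|_{q\to q},$$

where the supremum is over all graphs. It covers all scales, since $2^jS$ is again a Laplacian. We have $B_q\ge B_2=B$.

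**Proposition 3 (Analytic wavelets).** *If $1<q\le2$ and $2/q-1<\sin\omega(h)$, then $B_q<\infty$.*

This follows from [16, 17]. We include a short proof, which also shows the uniformity over graphs.

### 4.3 Stability of graph scattering transform

From now on, $\|x\|\le1$ and $\|\hat x\|\le1$. We first bound a single coefficient.

**Proposition 4 (GST coefficient stability).** *For every path $p$ of length $\ell$,*

$$|\phi_p(S,x)-\phi_p(\hat S,\hat x)|\le3\,\Gamma^\ell\big(B_q^\ell+C\ell B_q^{\ell-1}\big)\,d^{\,\theta} \tag{5}$$

*in each of the following cases:*

1. *$q=2$, $\theta=1/2$ and $\Gamma=1$;*
2. *$1<q\le2$, $0<\theta<1/q$ and $\Gamma=1+4/(2-2^{\theta q})$;*
3. *$q=1$, $\theta=1$ and $\Gamma=2$.*

*For $\ell=1$, the left side is also at most $2(B+C)d$. If the $J$ scales in use satisfy $\sum_jh_j^2\le1$, then*

$$\|\Phi(S,x)-\Phi(\hat S,\hat x)\|\le\sqrt L\,\big(2+CL\sqrt J\big)\sqrt d. \tag{6}$$

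Fix $L\ge3$ and $\theta\in(0,1]$. We call the GST *$\theta$-stable* if there is a constant $K$ such that

$$|\phi_p(S,x)-\phi_p(\hat S,\hat x)|\le Kd^{\,\theta} \tag{7}$$

for all pairs of network data and all paths $p\in\mathbb Z^\ell$ with $\ell<L$. For the whole transform, this gives the bound $K(\sum_{\ell<L}J^\ell)^{1/2}d^{\,\theta}$.

The next result shows that analyticity is necessary for any exponent above $1/2$.

**Proposition 5 (Stability forces analyticity).** *If the GST is $\theta$-stable with $\theta>1/2$, then $\sin\omega(h)\ge2\theta-1$.*

Together, these propositions determine the exponent.

**Theorem 1 (GST stability exponent).** *For every mother wavelet and every $L\ge3$, the GST is $\frac12$-stable, and*

$$\sup\{\theta\in(0,1]:\text{the GST is }\theta\text{-stable}\}=\frac{1+\sin\omega(h)}2 .$$

The exponent does not depend on the depth. The whole loss occurs in the second-order coefficients, and further layers affect only the constant. We can also say exactly when the linear rate of [1] is retained.

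**Theorem 2 (Linear stability).** *Let $L\ge3$. The GST is $1$-stable if and only if*

$$h(\lambda)=\int_{[0,\infty)}e^{-t\lambda}\,d\nu(t)$$

*for a finite signed measure $\nu$.*

**Remark 1.** The loss does not come from differing graph sizes, from node weights, or from the signal terms in (4). The necessity parts of both theorems only need (7) for combinatorial Laplacians on a common node set with a common signal $x$. One may also restrict (4) to doubly stochastic matrices with $Xx=X^{\mathsf T}x=x$.

**Remark 2.** If (7) holds with $\theta>1/2$ for the single path $(0,0)$, then $h$ is already real analytic on $(0,\infty)$. For all other wavelets, the square root is therefore optimal even with a fixed finite filter bank.

## 5 Examples

The table applies Theorems 1 and 2 to several mother wavelets.

| Mother wavelet | $\omega(h)$ | Exponent | Attained |
|---|---|---|---|
| Hann window in $\log\lambda$ [21] | $0$ | $1/2$ | yes |
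| Monic cubic spline with fixed knots [20] | $0$ | $1/2$ | yes |
| $\lambda/(\lambda^2-2\lambda\cos\alpha+1)$, $0<\alpha<\pi/2$ | $\alpha$ | $(1+\sin\alpha)/2$ | not decided |
| $\lambda^2e^{-\lambda^2}$ | $\pi/4$ | $(2+\sqrt2)/4$ | not decided |
| Mexican hat, $\lambda e^{-\lambda}$ | $\pi/2$ | $1$ | no |
| Diffusion, $e^{-\lambda}-e^{-2\lambda}$ | $\pi/2$ | $1$ | yes |

The rational family shows that every exponent between $1/2$ and $1$ occurs. The Mexican hat is unbounded on the right half-plane, so it is not the Laplace transform of a finite measure.

The experiments of [1] use Hann, monic cubic and discrete-time diffusion wavelets. With a known node correspondence, the Hann wavelets appeared the most stable. Under soft matchings, the first two types have the lowest possible worst-case exponent, while the continuous-time diffusion wavelet keeps a linear bound.

## 6 Conclusions

The stability of a GST can be certified by a convex program, without a node correspondence and across graph sizes. The optimal exponent in this certificate is set by the angle of analyticity of the wavelet, and only mixtures of heat kernels retain a linear rate. These are worst-case statements, and our extremal graphs are weighted and dense. We have not decided whether the exponent is attained when $0<\omega(h)<\pi/2$, nor optimized the dependence of (5) on depth.

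---

# Supplementary Materials

## A Proof of Proposition 1: Relaxed distance

The constraints in (4) are linear, and the objective is a sum of spectral and Euclidean norms. This is a semidefinite program. It is feasible with $E=X$ and $F=-X$, and its sublevel sets are compact.

Taking adjoints in (3) shows that $d$ is symmetric. Soft matchings are contractions by Jensen's inequality, and they are closed under composition. Constraint (3) reads $\hat S(X-E)=(X+F)S$, so two consecutive constraints give

$$S_3(X_2-E_2)(X_1-E_1)=(X_2+F_2)(X_1+F_1)S_1 .$$

Thus $X=X_2X_1$ satisfies (3) with $\|E\|\le\|E_1\|+\|E_2\|+\|E_1\|\|E_2\|$, and likewise for $F$. The signal errors are subadditive. Hence $1+d_{13}\le(1+d_{12})(1+d_{23})$.

For the last claim, we have $\hat SP(I+E_0)^{-1}=P(I+E_0)^{\mathsf T}S$. Take $X=P$, $E=P(I-(I+E_0)^{-1})$ and $F=PE_0^{\mathsf T}$. ∎

## B Proof of Proposition 2: Graph wavelet stability

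Let $t=2^j$, $R=(I+tS)^{-1}$ and $\hat R=(I+t\hat S)^{-1}$. By (3),

$$\hat RX-XR=-t\hat R(\hat SX-XS)R=-(I-\hat R)ER-\hat RF(I-R).$$

This has norm at most $\|E\|+\|F\|$. For real $\xi$, Duhamel's formula gives

$$\|e^{i\xi\hat R}X-Xe^{i\xi R}\|\le|\xi|\,\|\hat RX-XR\|.$$

The same bound holds for sines. Apply it to each term of $h_j(S)=\sum_n\psi_n\sin(n\pi R)$. ∎

## C Proof of Proposition 3: Analytic wavelets

Put $\omega_q=\arcsin(2/q-1)$ and choose $\omega_q<\omega_1<\omega_2<\omega(h)$.

*Resolvent bound [16].* Let $G(z)=|z|^{q-2}z$. For a complex signal $y$,

$$\sum_u\mu_u[Sy]_u\overline{G(y_u)}=\frac12\sum_{u,v}w_{uv}(y_u-y_v)\overline{\big(G(y_u)-G(y_v)\big)}. \tag{8}$$

Put $\delta=y_u-y_v$ and $z_t=y_v+t\delta$. For $\delta\neq0$, differentiating $G(z_t)$ gives

$$\delta\,\overline{\big(G(y_u)-G(y_v)\big)}=|\delta|^2\int_0^1|z_t|^{q-2}\Big(\frac q2+\frac{q-2}2\zeta_t\Big)dt,\qquad|\zeta_t|=1.$$

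The bracket has argument at most $\omega_q$ in absolute value, so (8) lies in the closed sector of half-angle $\omega_q$. Pairing $(z-S)y$ with $G(y)$ and using Hölder's inequality, we obtain

$$\|(z-S)^{-1}\|_{q\to q}\le\frac1{|z|\sin(\omega_1-\omega_q)}\qquad\text{for }|\arg z|=\omega_1. \tag{9}$$

*Decay in the sector.* On the strip $0\le\operatorname{Im}\zeta\le\omega_2$, consider the two functions

$$h(e^\zeta)\exp\big(\pm(\zeta+i\zeta^2/(2\omega_2))\big).$$

They grow at most exponentially. They are bounded on the lower edge by (2), and on the upper edge because the exponential has modulus one there. By the Phragmén–Lindelöf principle they are bounded on the strip. Together with conjugation symmetry, this gives

$$|h(z)|\le C'\min(|z|,1/|z|)^{1-\omega_1/\omega_2}\qquad\text{for }|\arg z|\le\omega_1.$$

Cauchy's formula on $\partial\Sigma_{\omega_1}$ therefore holds at every $\lambda\ge0$, with both sides zero at $\lambda=0$. Hence

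$$h(S)=\frac1{2\pi i}\int_{\partial\Sigma_{\omega_1}}h(z)(z-S)^{-1}\,dz .$$

By (9), its $L^q$ norm is bounded independently of $S$. ∎

## D Proof of Proposition 4: GST coefficient stability

We treat the matching itself as a graph and measure the smoothness of the scattering signals on it.

Fix $\varepsilon>d$ and a minimizer in (4). Give the disjoint union of the node sets the weights $(\mu/2,\hat\mu/2)$. On this union, define

$$A=\frac1\varepsilon\begin{pmatrix}I&-X^*\\-X&I\end{pmatrix},\qquad H_j=h_j(S\oplus\hat S),\qquad\mathbf x_p=\begin{pmatrix}x_p\\\hat x_p\end{pmatrix},\qquad\tau=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$

Then $A$ is a Laplacian and $\mathbf x_{(p,j)}=|H_j\mathbf x_p|$. Write $\mathbf x$ for the input pair. By (4) and Proposition 2,

$$\|\mathbf x\|\le1,\qquad\|A\mathbf x\|\le1,\qquad\|[A,H_j]\|\le C,\qquad\|\mathbf x_p\|\le B^\ell . \tag{10}$$

Moreover,

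$$A\tau=\frac2\varepsilon\tau,\qquad\phi_p(S,x)-\phi_p(\hat S,\hat x)=2\langle\tau,\mathbf x_p\rangle. \tag{11}$$

We prove each bound with $\varepsilon$ in place of $d$, and then let $\varepsilon\downarrow d$.

**Case 1.** Let $Q=(I+A)^{1/2}$. The commutator $Y=[Q,H_j]$ solves $QY+YQ=[A,H_j]$. Since $Q\succeq I$,

$$Y=\int_0^\infty e^{-tQ}[A,H_j]e^{-tQ}\,dt,\qquad\|Y\|\le C/2.$$

The form $\langle y,Ay\rangle$ is a nonnegative combination of squared differences, so $\|Q|y|\|\le\|Qy\|$. Therefore

$$\|Q\mathbf x_{(p,j)}\|\le\|H_jQ\mathbf x_p\|+\tfrac C2\|\mathbf x_p\|,\qquad\|Q\mathbf x\|\le\sqrt2. \tag{12}$$

By induction, $\|Q\mathbf x_p\|\le\sqrt2B^\ell+\frac C2\ell B^{\ell-1}$. By (11), $2|\langle\tau,y\rangle|\le\sqrt{2\varepsilon}\,\|Qy\|$. This proves (5).

If $\sum_jh_j^2\le1$, let $a_\ell^2$ be the sum of $\|Q\mathbf x_p\|^2$ over layer $\ell$. Each layer has total energy at most one, so (12) and Minkowski's inequality give $a_{\ell+1}\le a_\ell+C\sqrt J/2$. Summing over layers proves (6).

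**Case 2.** Let $P_t=e^{-tA}$, which is a self-adjoint stochastic matrix, and define

$$[y]=\sup_{t>0}t^{-\theta}\|(I-P_t)y\|_q .$$

**Lemma 1.** *If $1<q\le2$ and $0<\theta q<1$, then $[\,|y|\,]\le\Gamma[y]$.*

*Proof.* Let $\sigma_u\in\{\pm1\}$ be the sign of $y_u$, with $\sigma_u=1$ when $y_u=0$. Put $g=\sigma|y|^{q-1}$ and $q'=q/(q-1)$. Let $\mathbb E_t$ denote expectation over pairs $(u,v)$ with the symmetric law $\mu_u[P_t]_{uv}$, where $\mu$ now denotes the weights of the union. Define

$$e(t)=\langle(I-P_t)y,g\rangle=\tfrac12\mathbb E_t(y_u-y_v)(g_u-g_v)\ge0 .$$

Since $e(t)=O(\min(t,1))$, the number $M=\sup_{t>0}t^{-\theta q}e(t)$ is finite.

The scalar inequality $|g_u-g_v|\le2^{2-q}|y_u-y_v|^{q-1}$ implies

$$|g_u-g_v|^{q'}\le2^{(2-q)/(q-1)}(y_u-y_v)(g_u-g_v).$$

By Jensen's inequality, $\|(I-P_t)g\|_{q'}\le2e(t)^{1/q'}$.

We now use the identity $2(I-P_t)=(I-P_{2t})+(I-P_t)^2$, as in the proof of Marchaud's inequality. With Hölder's inequality, it gives

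$$2e(t)\le e(2t)+2[y]\,t^\theta e(t)^{1/q'} .$$

Divide by $t^{\theta q}$ and take the supremum. Since $\theta+\theta q/q'=\theta q$, we get $2M\le2^{\theta q}M+2[y]M^{1/q'}$. Thus

$$M^{1/q}\le\frac{2[y]}{2-2^{\theta q}} .$$

Finally, $(I-P_t)|y|=\sigma(I-P_t)y-\kappa$, where

$$\kappa_u=2\sum_{v:\,\sigma_v\ne\sigma_u}[P_t]_{uv}|y_v| .$$

When $\sigma_u\ne\sigma_v$, we have $(y_u-y_v)(g_u-g_v)\ge|y_u|^q+|y_v|^q$. Jensen's inequality and symmetry then give $\|\kappa\|_q^q\le2^qe(t)$. Hence $[\,|y|\,]\le[y]+2M^{1/q}\le\Gamma[y]$. ∎

By (10), $\|(I-P_t)\mathbf x\|\le\min(t,1)$, so $[\mathbf x]\le1$. Duhamel's formula and (2) give

$$\|[P_t,H_j]\|\le\min(Ct,2B)\le Ct^\theta .$$

Since $\|\cdot\|_q\le\|\cdot\|$, it follows that $[H_jy]\le B_q[y]+C\|y\|$. Lemma 1 and induction now yield

$$[\mathbf x_p]\le\Gamma^\ell\big(B_q^\ell+C\ell B_q^{\ell-1}\big). \tag{13}$$

By (11),

$$(1-e^{-2})|\langle\tau,y\rangle|=|\langle\tau,(I-P_\varepsilon)y\rangle|\le\varepsilon^\theta[y].$$

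As $2/(1-e^{-2})<3$, this proves (5).

**Case 3.** Put $[y]=\|Ay\|_1$. By (10), $[\mathbf x]\le1$ and $[H_jy]\le B_1[y]+C\|y\|$.

The off-diagonal entries of $A$ are nonpositive, so $A|y|=\sigma Ay-\kappa$ with $\kappa\ge0$. This is Kato's inequality. Since $A|y|$ has mean zero, $\|\kappa\|_1\le[y]$, and so $[\,|y|\,]\le2[y]$. Thus (13) holds with $q=1$ and $\Gamma=2$. By (11), $2|\langle\tau,y\rangle|\le\varepsilon[y]$, which proves (5).

For $\ell=1$, use $[H_j\mathbf x]\le\|AH_j\mathbf x\|\le B+C$ instead. This gives the bound $2(B+C)\varepsilon$ for every wavelet. ∎

## E Proof of Proposition 5: Stability forces analyticity

We first turn stability into a linear estimate on an arbitrary graph. We then apply that estimate to a weighted line.

### E.1 A linear consequence of stability

Choose $b>0$ with $h(b)\ne0$. Since $h(0)=0$, there is $a\in(0,b)$ with $h(a)=h(b)/4$.

**Lemma 2.** *Suppose (7) holds. There are $\eta,K'>0$, depending only on $h$, $K$ and $\theta$, with the following property. Let $\Delta$ be any Laplacian, let $0<c\le a$, and put $\Delta_c=\Delta+c(I-\Pi)$. Let $f\ge0$ be a signal such that $g=f+|\Delta f|$ satisfies $\|g\|_\infty<\eta c$. Then*

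$$\|h_k(\Delta_c)f\|_1\le K'\|g\|_1^\theta\qquad\text{for all }k\in\mathbb Z. \tag{14}$$

*Proof.* Put $m=\|g\|_1$, and take $\eta a\le1/2$. Implied constants depend only on $h$.

*Step 1: a graph with six nodes.* Give six nodes uniform weights, and put

$$z=(-1,-1,-1,1,1,1),\qquad y=(1,-1,-1,-1,1,1),$$
$$\hat x=\tfrac12(y+z)=(0,-1,-1,0,1,1).$$

The vectors $\mathbf 1$, $z$ and $y-z/3$ are orthogonal. Let $\hat S$ have eigenvalue $0$ on $\mathbf 1$, eigenvalue $a$ on $z$, and eigenvalue $b$ on their orthogonal complement. Its off-diagonal entries are $-a/6$ and $(a-2b)/6$. Thus both $\hat S$ and $\hat S-c(I-\Pi)$ are Laplacians.

Since $\hat x=\frac12(y-z/3)+\frac23z$, the choice of $a$ gives

$$h(\hat S)\hat x=\tfrac12h(b)\,y. \tag{15}$$

This signal has constant absolute value, so $\phi_{(0,k)}(\hat S,\hat x)=0$. Nodes $1$ and $4$ carry equal inputs and opposite wavelet outputs.

*Step 2: the matching.* Take the product of the node set of $\Delta$ with the six nodes, with product node weights. A signal on it is a family $v=(v_r)$ of vectors in $\mathbb R^6$, indexed by the nodes $r$ of $\Delta$. Let

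$$Z=(e_1-e_4)(e_1-e_4)^{\mathsf T},\qquad M_r=I-f_rZ .$$

Each $M_r$ is symmetric and doubly stochastic. Define a soft matching by

$$Xv=\sum_r\mu_rM_rv_r,\qquad[X^*\zeta]_r=M_r\zeta .$$

Let $x_r=\hat x$ for all $r$. Since $Z\hat x=0$, we have $Xx=\hat x$ and $X^*\hat x=x$.

*Step 3: the large graph.* Call $Y_{uv}/\mu_v$ the kernel of a matrix $Y$, where $\mu_v$ is the weight of node $v$. The matrix

$$S_0=\Delta\otimes I+I\otimes\big(\hat S-c(I-\Pi)\big)+c(I-\Pi)$$

is a Laplacian on the product, and its off-diagonal kernel is at most $-c$. Here the last $\Pi$ averages over the whole product.

The residual $R=S_0X^*-X^*\hat S$ acts by $[R\zeta]_r=R_r\zeta$, where

$$R_r=-[\Delta f]_rZ-f_r[\hat S,Z].$$

The rows and columns of $R_r$ sum to zero, and its entries are $O(g_r)$. Set

$$S=S_0-RX-X^*R^* .$$

This matrix is self-adjoint and annihilates $\mathbf 1$. The kernel of $RX$ consists of the entries of the matrices $6R_rM_{r'}$, which are $O(\eta c)$. For sufficiently small $\eta$, the matrix $S$ is therefore a Laplacian.

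*Step 4: the distance.* We have

$$D:=SX^*-X^*\hat S=R(I-XX^*)-X^*(XR)^* .$$

Here $\|R\|=O(1)$, while

$$XX^*=\sum_r\mu_rM_r^2=I+O(m),\qquad XR=\sum_r\mu_rM_rR_r=O(m).$$

Thus $\|D\|=O(m)$. Since $D\mathbf 1=0$, the range of $D^*$ lies in $\mathbf 1^\perp$, where $\hat S\succeq aI$. Hence

$$\hat SX-XS=-D^*=\hat SE\qquad\text{with }\|E\|=O(m).$$

It follows that $d=O(m)$.

*Step 5: the coefficient.* By (15) and the adjoint of Proposition 2,

$$h(S)x=\tfrac12h(b)X^*y+O(m)\qquad\text{in }L^2 .$$

Let $W$ average each block $v_r$ over its six entries. Since $f_r\le1/2$, we have $|M_ry|=\mathbf 1-2f_r(e_1+e_4)$. Therefore

$$W|X^*y|=\mathbf 1-\tfrac23f .$$

Both $RX$ and $R^*$ annihilate signals that are constant on each block. Consequently $SW^*=W^*\Delta_c$, and so $Wh_k(S)=h_k(\Delta_c)W$. The map $W$ contracts $L^1$, and $h_k(\Delta_c)\mathbf 1=0$. Using $\|h_k(S)\|\le B$ for the error term, we get

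$$\phi_{(0,k)}(S,x)\ge\tfrac13|h(b)|\,\|h_k(\Delta_c)f\|_1-O(m).$$

By (7) and Step 1, the left side is at most $Kd^{\,\theta}$. Since $d=O(m)$ and $m\le m^\theta$, this proves (14). ∎

*Proof of Remark 1.* Let $T$ copy a six-node signal into every block. This isometry commutes with absolute values and satisfies $S_0T=T\hat S$. We may therefore replace $(\hat S,\hat x,X,E)$ by $(S_0,x,TX,TE)$. Both graphs then have the same nodes and the same signal, and the matching and its adjoint fix that signal.

It also suffices to prove (14) for uniform node weights. If the weights are rational with common denominator $N$, replace node $r$ by $N\mu_r$ copies. Replace each edge by a complete bipartite graph with equal edge weights and the same total weight. Lifting signals preserves their norms and intertwines the operators $\Delta$ and $\Pi$. General weights follow by continuity. The remaining necessity arguments use only (14). ∎

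### E.2 A line with exponential weights

Put $s=2\theta-1$. Fix $\beta\in(0,1]$ small enough that $\gamma=\beta^3\le a/2$. In this subsection, constants may depend on $\beta$ but not on $t$, $k$, $n$ or $n_0$.

On the nodes $-n_0,\dots,n_0$, take

$$\mu_r=\mu_0e^{-2\beta|r|},\qquad w_{r,r+1}=t\sqrt{\mu_r\mu_{r+1}},\qquad c=t\gamma,\qquad t\in[1,2].$$

Normalization gives $\tanh\beta\le\mu_0\le1$. For $1\le n<n_0$, apply Lemma 2 to a fixed small multiple of each of the indicators $e_n$ and $e_{-n}$. In both cases $\|g\|_1=O(\mu_n)$, so

$$\|h_k(\Delta_c)(e_n-e_{-n})\|_1=O(\mu_n^\theta). \tag{16}$$

Odd signals form an invariant subspace on which $\Pi$ vanishes. In the coordinates $\sqrt{\mu_r}\,v_r$ with $1\le r\le n_0$, the operator $\Delta_c$ on this subspace is

$$\tilde\Delta=t\big((\gamma+2\cosh\beta)I-\mathcal J\big),$$

apart from its last diagonal entry. Here $\mathcal J$ is the adjacency matrix of the unweighted line. The contribution of node $1$ to (16) gives

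$$\sqrt{\mu_1\mu_n}\,\big|[h_k(\tilde\Delta)]_{1n}\big|=O(\mu_n^\theta),\qquad\text{so}\qquad[h_k(\tilde\Delta)]_{1n}=O(e^{-s\beta n}).$$

Let $n_0\to\infty$. The matrices $\tilde\Delta$ are positive semidefinite and uniformly bounded. By polynomial approximation of $h_k$, the $(1,n)$ entry converges to the corresponding entry on the half-line, where the sine transform diagonalizes $\mathcal J$.

Put $\lambda(\xi)=\gamma+2\cosh\beta-2\cos\xi$. The number $\rho=2^kt$ ranges over all of $(0,\infty)$, and we have shown that

$$c_n:=\frac2\pi\int_0^\pi h\big(\rho\lambda(\xi)\big)\sin\xi\,\sin n\xi\,d\xi=O(e^{-s\beta n}),\quad\text{uniformly in }\rho. \tag{17}$$

### E.3 Analytic continuation

We use Bernstein's classical argument for Chebyshev series. For real $\xi$,

$$h\big(\rho\lambda(\xi)\big)=\sum_{n\ge1}c_n\frac{\sin n\xi}{\sin\xi}.$$

The $n$th quotient is a polynomial in $\lambda(\xi)$, and its modulus is at most $ne^{n|\operatorname{Im}\xi|}$. Fix $0<s'<s$. By (17), the series defines a holomorphic function on $\rho\mathcal E$, bounded independently of $\rho$, where

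$$\mathcal E=\{\lambda(\xi):|\operatorname{Im}\xi|<s'\beta\}.$$

The set $\mathcal E$ is an open filled ellipse in the right half-plane, symmetric about the real axis.

Each extension agrees with $h$ on the segment $\rho\lambda([0,\pi])$. The interiors of these segments cover $(0,\infty)$, so $h$ is real analytic there. Each extension then agrees with $h$ on the whole real diameter of its ellipse. Two of the ellipses, if they meet, intersect in a convex set containing a real interval. The extensions therefore combine into a bounded holomorphic function on the sector $\bigcup_{\rho>0}\rho\mathcal E$.

To find its angle, take $0<\alpha<\arcsin s'$. The point $\lambda(\beta e^{i\alpha})$ lies in $\mathcal E$, and

$$\lambda(\beta e^{i\alpha})=\beta^2\big(1+e^{2i\alpha}+O(\beta)\big)=\beta^2\big(2e^{i\alpha}\cos\alpha+O(\beta)\big),$$

with an absolute implied constant. Its argument tends to $\alpha$ as $\beta\to0$, so $\omega(h)\ge\alpha$. Letting $\alpha\uparrow\arcsin s'$ and $s'\uparrow s$ proves Proposition 5. ∎

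*Proof of Remark 2.* Stability of the path $(0,0)$ gives (14) for $k=0$. Repeat the argument with $\beta=1$, any $t>0$, and any $\gamma\in(0,a/t]$, allowing the constants to depend on $t$ and $\gamma$. It shows that $h$ is real analytic on the interior of $t\lambda([0,\pi])$. These intervals cover $(0,\infty)$. ∎

## F Proof of Theorem 1: GST stability exponent

Case 1 of Proposition 4 gives $\frac12$-stability. If $\frac12<\theta<(1+\sin\omega(h))/2$, choose $q$ with

$$\theta<\frac1q<\frac{1+\sin\omega(h)}2 .$$

Proposition 3 gives $B_q<\infty$, and case 2 of Proposition 4 gives $\theta$-stability. Proposition 5 excludes every exponent above $(1+\sin\omega(h))/2$. ∎

## G Proof of Theorem 2: Linear stability

*Sufficiency.* Each $e^{-tS}$ contracts $L^1$. Hence $B_1$ is at most the total variation of $\nu$, and case 3 of Proposition 4 applies.

*Necessity.* Suppose the GST is $1$-stable. By Proposition 5, $h$ is holomorphic on the right half-plane.

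For $\theta=1$, inequality (14) is homogeneous in $f$, so it holds for every $f\ge0$. Let $c\to0$ and replace $\Delta$ by $2^{-k}\Delta$. This gives

$$\|h(\Delta)f\|_1\le K'\big(\|f\|_1+2^{-k}\|\Delta f\|_1\big).$$

Let $k\to\infty$ and split a general signal into its positive and negative parts. We obtain $B_1\le K'$. By self-adjointness, every absolute row sum of $h(\Delta)$ is at most $K'$.

Fix $\Lambda>0$. On the nodes $0,\dots,n$, take $\mu_r\propto\delta^r$ and $w_{r-1,r}=\Lambda\mu_r$. Then

$$[\Delta v]_r=\Lambda(v_r-v_{r-1})+\delta\Lambda(v_r-v_{r+1}),$$

with missing neighbors omitted. As $\delta\to0$, this matrix tends to a lower bidiagonal matrix with diagonal $(0,\Lambda,\dots,\Lambda)$ and subdiagonal $-\Lambda$. For small $\delta$, every nonzero eigenvalue lies inside the circle $|z-\Lambda|=\Lambda/2$. Since $h(0)=0$,

$$h(\Delta)=\frac1{2\pi i}\oint_{|z-\Lambda|=\Lambda/2}h(z)(z-\Delta)^{-1}\,dz .$$

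For $0\le k<n$, the $(n,n-k)$ entry of the resolvent tends to $(-\Lambda)^k/(z-\Lambda)^{k+1}$. The same entry of $h(\Delta)$ therefore tends to

$$a_k=\frac{(-\Lambda)^kh^{(k)}(\Lambda)}{k!}.$$

Since $n$ is arbitrary, $\sum_{k\ge0}|a_k|\le K'$.

The measure $\nu_\Lambda$ with mass $a_k$ at $k/\Lambda$ thus has total variation at most $K'$. For $\lambda>0$, the Taylor expansion of $h$ about $\Lambda$ gives

$$\int e^{-t\lambda}\,d\nu_\Lambda(t)=h\big(\Lambda-\Lambda e^{-\lambda/\Lambda}\big)\longrightarrow h(\lambda)\qquad\text{as }\Lambda\to\infty .$$

Take a weak-$*$ limit point $\nu$ in the dual of $C_0([0,\infty))$. Then $h(\lambda)=\int e^{-t\lambda}d\nu(t)$ for $\lambda>0$, and the identity extends to $\lambda=0$ by continuity. ∎
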